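# Cox and Plackett–Luce Regression at Every Signal Strength: Optimal Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum partial likelihood estimator of Cox regression. Without censoring, it is the maximum likelihood estimator (MLE) for Plackett–Luce rankings with linear scores. Its known guarantees are asymptotic at a fixed signal strength, or involve curvature constants that can be exponential in the signal strength. Consider $n$ items split into lists (strata) of size $K$, in dimension $d$, with signal strength $B$. We show that the estimator is governed by the effective sample size
$$N=n\min\{1,K/B\}.$$
If $N\gtrsim d+\log(1/\delta)$, then with probability $1-\delta$ it exists and has squared error $O((d+\log(1/\delta))/N)$ in the natural norm. The result covers every log-concave design, some heavy-tailed designs, and covariate-dependent censoring that leaves a constant fraction of events observed. For Gaussian designs, $N\gtrsim d$ is necessary for existence, and the rate is minimax optimal among rank-based estimators. In particular, the threshold for ordinary Cox regression is $n\asymp d+\sqrt{Bd}$. The same argument removes the $\log^4B$ factors from the best known bounds for logistic regression under log-concave design.

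## 1 Introduction

The partial likelihood of Cox [1] is the standard objective for regression on event times. It depends on the times only through their order. Without censoring it is the likelihood of the Plackett–Luce (PL) ranking model [2, 3], which is also used for listwise learning to rank and reward modeling [4].

Two basic questions are when its maximizer exists and how accurate it is. The answers depend on the dimension $d$ and on the signal strength $B$, the typical size of a score. A strong signal makes most comparisons nearly deterministic, which flattens the likelihood.

For pairs with Gaussian covariates, the model is logistic regression, and Chardon, Lerasle and Mourtada [5] answered both questions. The MLE needs $n\asymp Bd$ observations and then attains the classical rate. To our knowledge, nothing comparable is known for longer lists (Table 1).

Zhang, Zhou and Ye [6] describe an existence boundary for Gaussian covariates as $n\to\infty$ with $d/n$ and $B$ fixed. As [5] points out for logistic regression, such a limit cannot detect a requirement like $n\ge e^{B}$. The finite-sample PL bound of [4] is exponential in the score range and grows with $K$. Moreover, the partial likelihood is not a sum of independent terms: ordinary Cox regression observes a *single* ranking. This leaves the following question.

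> *How many items does the partial likelihood estimator need, and how accurate is it, for an arbitrary dimension, list length and signal strength?*

**Table 1.** Here $m=d+\log(1/\delta)$ and $T=n/K$. Constants are omitted. In the row for [4], $B$ bounds all scores.

| | Model | Design | Regime | Result |
|---|---|---|---|---|
| [7] | Cox | General | $n\to\infty$; $d,B$ fixed | Asymptotic normality |
| [6] | Cox | Gaussian | $n\to\infty$; $d/n,B$ fixed | Existence boundary |
| [4] | PL, constrained MLE | Bounded | Any | Error $e^{O(B)}K^2\sqrt{m/T}$ |
| [5] | Logistic | Gaussian | $n\gtrsim Bm$ | Excess risk $m/n$ |
| [5] | Logistic | Log-concave | $n\gtrsim B\log^4(eB)\,m$ | Excess risk $\log^4(eB)\,m/n$ |
| **Theorem 1** | Cox, PL | Assumption 1 | $N\gtrsim m$ | Squared error $m/N$ |
| **Theorem 2** | Logistic | Log-concave | $n\gtrsim Bm$ | Excess risk $m/n$ |
| **Theorems 3, 4** | Cox, PL | Gaussian | Any | Matching lower bounds |

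We answer the question up to constant factors. Our contributions are the following.

- **Optimal guarantee.** We prove existence, uniqueness, an error bound and a likelihood ratio bound under the single sample size condition $N\gtrsim d+\log(1/\delta)$. The estimator is unregularized, and no logarithmic factor is lost.
- **Lower bounds.** The estimator typically fails to exist when $N\ll d$, and no estimator based on covariates and rankings has a better rate.
- **A method that avoids empirical Hessians.** Convexity turns two estimates, a pointwise affinity bound and a volume bound, into uniform quadratic growth of the loss.
- **Logistic regression.** The method gives the Gaussian sample size and risk of [5] for all isotropic log-concave designs.

## 2 Related Works

**Cox and ranking models.** The classical theory fixes $d$ and the parameter [7]. Oracle inequalities for the Cox lasso [8, 9] assume bounded covariates. They depend on curvature factors of the Hessian, or exponentially on a bound for the linear predictor. Proportional asymptotics are studied in [6] and, by the replica method, in [10]. For PL models without covariates, Hajek, Oh and Xu [11] obtain near-optimal rates when the scores are bounded. They also break rankings into disjoint, independent pairs. We use such pairs only in the analysis, so we can choose them using the true parameter.

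**Logistic regression.** Candès and Sur [12] found the asymptotic existence threshold by conic geometry, and our Theorem 3 follows their strategy. Finite-sample bounds with polynomial dependence on $B$ appear in [13, 14, 15, 5]. Recent work under Gaussian design improves the parameter error rate [16] and bounds the likelihood ratio at the scale $d+\log(1/\delta)$ [17].

**Integrated likelihoods.** Bounding an integrated likelihood above by affinities and below by prior mass is standard in posterior contraction [18, 19]. Shrinking a set toward a point at a cost exponential in $d$ is the device of Blum and Kalai [20]. Lemma 1 combines these ideas to control the maximizer itself.

## 3 Problem Setting and Preliminaries

**Notations.** There are $T\ge1$ lists of $K\ge2$ items each, $n=TK$, and $d\ge2$. We write $a\sim b$ for distinct items in the same list. Sums over $a\sim b$ range over ordered pairs. The Euclidean norm is $\|\cdot\|$, and $\sigma(r)=1/(1+e^{-r})$. Positive constants $c,C$ may change between lines. They depend only on the constants $\kappa,q$ below.

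**Definition 1 (Cox model).** Item $a$ has a covariate $x_a\in\mathbb R^d$, a score $s_a=\langle\theta^\star,x_a\rangle$, a censoring time $\zeta_a\in[0,\infty]$, and an event time $\tau_a=e^{-s_a}E_a$. The pairs $(x_a,\zeta_a)$ are independent, and identically distributed within each list. The $E_a$ are i.i.d. standard exponential variables, independent of these pairs. The event of $a$ is observed if $\tau_a\le\zeta_a$. The negative log partial likelihood is
$$L(\theta)=\sum_{a:\,\tau_a\le\zeta_a}\log\sum_{b\in R(a)}e^{\langle\theta,x_b-x_a\rangle},$$
where the risk set $R(a)$ consists of the items $b$ in the list of $a$ with $\min(\tau_b,\zeta_b)\ge\tau_a$.

Arbitrary baseline hazards, which may differ between lists, reduce to this form by a time change that preserves $L$. Ordinary Cox regression is the case $T=1$. PL regression is the case $\zeta_a=\infty$.

**Assumption 1 (Design).** There is $\kappa\ge1$ such that, for all items $a$ and all orthonormal $e,e'$, the vector $(\langle e,x_a\rangle,\langle e',x_a\rangle)$ has a density bounded by $\kappa(1+\|z\|)^{-5}$.

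**Assumption 2 (Events).** There is $q>0$ with $\mathbb P(\tau_a\le\zeta_a)\ge q$ for all $a$.

Isotropic log-concave laws satisfy Assumption 1 with a universal $\kappa$ (Fact 4). So does the multivariate Student law with three degrees of freedom. The estimator is affine equivariant, so Assumption 1 need only hold after an invertible affine change of coordinates. The assumption implies, for orthonormal $e,e'$ and $f\ge0$,
$$\mathbb E\langle e,x_a\rangle^2\le C,\qquad \mathbb E\big[(1+\langle e',x_a\rangle^2)f(\langle e,x_a\rangle)\big]\le C\int f.\tag{1}$$

Let $B=\max\{1,\|\theta^\star\|\}$ and $u=\theta^\star/\|\theta^\star\|$, with $u$ any unit vector if $\theta^\star=0$. Define
$$\|v\|_\star^2=\frac{\langle v,u\rangle^2}{B^2}+\|v-\langle v,u\rangle u\|^2,\qquad N=n\min\{1,K/B\},\qquad m=d+\log\frac1\delta .$$
Up to scaling, this is the norm used for logistic regression in [5]. Throughout, $\ell(v)=L(\theta^\star+v)-L(\theta^\star)$ and $h_a=\langle v,x_a\rangle$.

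### 3.1 Stagewise Form

Let $\mathcal X$ be generated by all covariates and censoring times. Enumerate the observed events list by list, in order of time. Stage $j$ has time $\tau_{(j)}$, risk set $R_j$ and failing item $I_j$. Stages after the last event are void.

Let $\mathcal F_j$ contain $\mathcal X$, the earlier stages, and the list and time of stage $j$. By the memoryless property, the law of $I_j$ given $\mathcal F_j$ is
$$p_j(a)=\frac{e^{s_a}\mathbf 1\{a\in R_j\}}{\sum_{b\in R_j}e^{s_b}}.$$
In this notation,
$$\ell(v)=\sum_j\Big(\log\sum_ap_j(a)e^{h_a}-h_{I_j}\Big).\tag{2}$$

## 4 Localization from Pointwise Bounds

Our first tool needs a probability estimate only at each fixed $v$. Convexity supplies the uniformity.

**Lemma 1 (Localization).** Let $|\cdot|$ be a Euclidean norm on $\mathbb R^d$, with associated volume $\mathrm{vol}$. Let $\ell$ be a random convex function. Suppose that $m\ge d$, $r^2\ge Am$ and
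$$\mathbb E\,e^{-\ell(v)/4}\le e^{-c_0|v|^2}\quad\text{for every }|v|\le r,$$
where $A,c_0>0$. Put $G=\{w:|w|^2\le Am,\ \ell(w)\le Am\}$. Outside an event of probability $e^{-m}$, the inequality $\mathrm{vol}(G)\ge e^{-Am}$ implies
$$\ell(v)\ge\tfrac{c_0}2|v|^2-C'm\quad\text{for all }|v|\le r.$$
Here $C'$ depends only on $A$ and $c_0$.

*Proof.* Let $J=\int_{|z|\le r}\exp(-\ell(z)/4+c_0|z|^2/2)\,dz$. By Fubini's theorem and Markov's inequality, $J\le e^m(2\pi/c_0)^{d/2}$ with probability at least $1-e^{-m}$.

Take any $|v|\le r$. The set $(v+G)/2$ lies in the domain of integration and has volume at least $2^{-d}e^{-Am}$. Its points satisfy $\ell(z)\le(\ell(v)+Am)/2$ and $|z|^2\ge|v|^2/8-Am/4$. Hence
$$J\ge2^{-d}\exp\Big(-Am-\frac{\ell(v)+Am}8+\frac{c_0|v|^2}{16}-\frac{c_0Am}8\Big).$$
Compare the two bounds on $J$. ∎

The second tool extracts the information in any chosen family of disjoint pairs, even under censoring. Call a pair $a\sim b$ *resolved* if $\min(\tau_a,\tau_b)\le\min(\zeta_a,\zeta_b)$. Define the Bernoulli affinity
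$$\alpha(r,h)=\sqrt{\sigma(r)\sigma(r+h)}+\sqrt{\sigma(-r)\sigma(-r-h)}.$$
We have $1-\alpha(r,h)\ge(\sigma(r+h)-\sigma(r))^2/2$, and $\sigma'\ge1/10$ on $[-2,2]$. Therefore, for $0<\varepsilon\le1$,
$$\alpha(r,h)\le1-\varepsilon^2/200\qquad\text{if }|r|\le1\text{ and }|h|\ge\varepsilon.\tag{3}$$

**Lemma 2 (Rank-breaking inequality).** Fix $v$, and let $\mathcal M$ be an $\mathcal X$-measurable family of disjoint pairs $\{a,b\}$ with $a\sim b$. Let $\Pi$ be the product of $\alpha_{ab}=\alpha(s_a-s_b,h_a-h_b)$ over the resolved pairs of $\mathcal M$. Then
$$\mathbb E\,e^{-\ell(v)/4}\le(\mathbb E\,\Pi)^{1/2}.$$

*Proof.* Let $p_j'$ be defined like $p_j$, with scores $s+h$. Partition $R_j$ into cells: the pairs of $\mathcal M$ contained in $R_j$, and singletons. Put $\alpha_Q=\alpha_{ab}$ for a pair cell $Q=\{a,b\}$, and $\alpha_Q=1$ for a singleton. For every cell,
$$\sum_{a\in Q}\sqrt{p_j(a)p_j'(a)}=\alpha_Q\sqrt{p_j(Q)p_j'(Q)}.$$
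Let $Z_j=\alpha_Q^{-1}\sqrt{p_j'(I_j)/p_j(I_j)}$, where $Q$ is the cell of $I_j$. Then
$$\mathbb E[Z_j\mid\mathcal F_j]=\sum_Q\sqrt{p_j(Q)p_j'(Q)}\le1.$$
A pair of $\mathcal M$ is the cell of $I_j$ at exactly one stage if it is resolved, and at none otherwise. Thus $\prod_jZ_j=e^{-\ell(v)/2}/\Pi$, and this product has mean at most one. Apply Cauchy–Schwarz. ∎

## 5 Main Results

### 5.1 Existence and Accuracy

**Theorem 1 (Partial likelihood).** Under Assumptions 1 and 2, there are $c,C,C_0>0$, depending only on $\kappa$ and $q$, such that the following holds for every $\theta^\star$ and $\delta\in(0,1)$. If $N\ge C_0m$, then with probability at least $1-\delta$,
$$L(\theta)-L(\theta^\star)\ge cN\|\theta-\theta^\star\|_\star^2-Cm\qquad\text{whenever }\|\theta-\theta^\star\|_\star\le1.$$
On the same event, $L$ has a unique minimizer $\widehat\theta$ over $\mathbb R^d$, and
$$\|\widehat\theta-\theta^\star\|_\star^2\le C\,\frac{d+\log(1/\delta)}N,\qquad L(\theta^\star)-L(\widehat\theta)\le C\big(d+\log(1/\delta)\big).$$

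**Discussion of Theorem 1.** For ordinary Cox regression, the condition is $n\gtrsim m+\sqrt{Bm}$. The signal can therefore grow linearly in $d$ at no cost in the order of the sample size. For pairs, the condition is $n\gtrsim Bm$. In general, one list contributes as much to $N$ as order $K\min\{K,B\}$ independent pairs.

If $\|\theta^\star\|\ge1$ and $\rho=\|\widehat\theta-\theta^\star\|_\star\le1/2$, the tangent of the angle between $\widehat\theta$ and $\theta^\star$ is at most $2\rho/B$. The theorem then gives
$$\Big\|\frac{\widehat\theta}{\|\widehat\theta\|}-u\Big\|\le\frac CB\sqrt{\frac mN}.\tag{4}$$

Some anti-concentration assumption is unavoidable. Take $x_a$ uniform on $\{\pm1\}^d$ and $\theta^\star=Be_1$. With probability at least $1-nKe^{-2B}$, every list is sorted by the first coordinate. In that case $L$ is nonincreasing along $e_1$.

**Proof sketch of Theorem 1.** We verify the two inputs of Lemma 1. The details are in Appendix A.

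**1) Near-ties supply the information.** For fixed $v$, we find order $N$ disjoint pairs whose true scores differ by at most one and whose perturbations differ by order $\|v\|_\star$. The sigmoid has constant slope on these pairs, so Lemma 2 gives the affinity bound without any factor $e^B$.

**2) A sublevel set has large volume.** The linear terms cancel in $\ell(v)+\ell(-v)$. We average the exponential of minus this sum over a Gaussian $v$. Šidák's inequality bounds the average below by the reciprocal of a product over items. The mean of that product involves only second moments of the covariates, which is why heavy tails are harmless.

The method also applies to logistic regression. Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $y_i\in\{\pm1\}$ and $\mathbb P(y_i=1\mid x_i)=\sigma(\langle\theta^\star,x_i\rangle)$. Let $\mathcal R(\theta)=\mathbb E\log(1+e^{-y\langle\theta,x\rangle})$.

**Theorem 2 (Logistic regression).** Suppose Assumption 1 holds, and that the densities in it are also at least $1/\kappa$ on the disc $\|z\|\le1/\kappa$. There are $C,C_0$, depending only on $\kappa$, such that if $n\ge C_0Bm$, then with probability at least $1-\delta$ the MLE exists, is unique, and satisfies
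$$\mathcal R(\widehat\theta)-\mathcal R(\theta^\star)\le C\,\frac{d+\log(1/\delta)}n.$$

**Discussion of Theorem 2.** For isotropic log-concave designs the constants are universal. This removes the factor $\log^4B$ from both the sample size and the risk in [5, Theorem 3]. Outside the log-concave class, the two sets of assumptions are incomparable: theirs allow some discrete designs, and ours allow heavy tails. The proof is in Appendix B.

### 5.2 Lower Bounds

In this subsection $x_a\sim\mathcal N(0,I_d)$, and the constants are universal.

**Theorem 3 (Non-existence).** For every $\theta^\star$ and every censoring law,
$$\mathbb P(L\text{ has a unique minimizer})\le CN/d+e^{-d/32}.$$

**Theorem 4 (Minimax lower bound).** Let $B\ge1$ and $\delta\le1/4$, with no censoring. For every estimator $\widehat u$ based on the covariates and the rankings, there is $\theta^\star$ with $\|\theta^\star\|=B$ such that
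$$\mathbb P\Big(\|\widehat u-u\|\ge\frac cB\min\Big\{1,\sqrt{\frac mN}\Big\}\Big)\ge\delta .$$

**Discussion of Theorems 3 and 4.** Theorems 1 and 3 place the existence threshold at $N\asymp d$. Theorem 4 matches (4) simultaneously in $d,T,K,B$ and $\delta$. Since (4) follows from the bound in $\|\cdot\|_\star$, that bound is also optimal. The proofs are in Appendix C.

## 6 Conclusion

The quantity $n\min\{1,K/B\}$ determines both when the partial likelihood estimator exists and how accurate it is. Our analysis does not identify the constant in the threshold or the best dependence on the event fraction $q$. We also do not claim that the implied bound on the length $\|\widehat\theta\|$ alone is sharp.

---

# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

**Useful definitions.** Set $|v|=\sqrt N\|v\|_\star$, and measure volume with respect to this norm. Let
$$\varphi(y)=\cosh(2y)-1=2\sinh^2y\le2y^2e^{2|y|}.$$
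Define
$$\Psi(v)=\ell(v)+\ell(-v),\quad\Lambda_a=\sum_jp_j(a),\quad W_{ab}=\sum_jp_j(a)p_j(b),\quad V_a=\sum_{b:\,b\sim a}W_{ab}.$$
The function $\Psi$ is convex, even and nonnegative, and $V_a\le\Lambda_a$. By (2),
$$\Psi(v)=\sum_j\log\sum_{a,b}p_j(a)p_j(b)\cosh(h_a-h_b)\le\sum_{a\sim b}W_{ab}\big(\cosh(h_a-h_b)-1\big).\tag{5}$$
Convexity gives $\cosh(y-y')-1\le(\varphi(y)+\varphi(y'))/2$. Hence, for any real numbers $\mu_j$,
$$\Psi(v)\le\sum_j\sum_ap_j(a)(1-p_j(a))\,\varphi(h_a-\mu_j).\tag{6}$$
Taking $\mu_j=0$ gives
$$\Psi(v)\le\sum_aV_a\varphi(h_a).\tag{7}$$
If $s_a\ge s_b$ and $a\in R_j$, then $p_j(b)\le e^{s_b-s_a}$. Therefore
$$W_{ab}\le e^{-|s_a-s_b|}(\Lambda_a+\Lambda_b).\tag{8}$$

**Key lemmas.**

**Lemma A.1 (Affinity).** If $\|v\|_\star\le1$, then $\mathbb E\,e^{-\ell(v)/4}\le e^{-c|v|^2}$.

**Lemma A.2 (Exponential domination).** Let $\Phi$ be a polynomial in $n$ variables with nonnegative $\mathcal X$-measurable coefficients. Let $E'$ be an independent vector of i.i.d. standard exponentials. Then $\mathbb E[\Phi(\Lambda)\mid\mathcal X]\le\mathbb E[\Phi(E')\mid\mathcal X]$.

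**Lemma A.3 (Radial direction).** If $|\gamma|\le1/4$, then $\mathbb E\,\Psi(\gamma\theta^\star)\le CN\gamma^2$.

**Lemma A.4 (Volume).** There are constants $A,C$ such that, if $N\ge Cd$, then with probability at least $1-3e^{-m}$,
$$\mathrm{vol}\{w:|w|^2\le Am,\ \ell(w)\le Am\}\ge e^{-Am}.$$

*Proof of Theorem 1.* Take $C_0$ large, and apply Lemma 1 with $r=\sqrt N$, using Lemmas A.1 and A.4. The failure probability is at most $4e^{-m}=4e^{-d}\delta\le\delta$. On the remaining event,
$$\ell(v)\ge c|v|^2-Cm\quad\text{for all }|v|^2\le N.$$
For large $C_0$, this makes $\ell$ positive on the sphere $|v|^2=N$. Since $\ell$ is convex and $\ell(0)=0$, it is also positive outside the sphere.

The set of minimizers is therefore nonempty and bounded. Each minimizer has $\ell(v)\le0$, so it satisfies $|v|^2\le Cm$ and $\ell(v)\ge-Cm$.

If there were two minimizers, $\ell$ would be constant on the segment between them. Being real analytic, it would then be constant on the whole line through them, which contradicts boundedness. ∎

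### A.2 Proofs of Lemmas for Theorem 1

#### A.2.1 Proof of Lemma A.1

Let $\rho=\|v\|_\star\in(0,1]$, and choose a unit vector $e\perp u$ with $v\in\mathrm{span}(u,e)$. Set
$$z_a=(B\langle u,x_a\rangle,\langle e,x_a\rangle),\qquad v'=(\langle v,u\rangle/B,\langle v,e\rangle).\tag{9}$$
Then $h_a=\langle v',z_a\rangle$ and $\|v'\|=\rho$. The density of $z_a$ is at most $\kappa/B$.

Call $a$ *exposed* if $e^{s_a}\zeta_a\ge q/2$. By Assumption 2,
$$q\le\mathbb E\big[1-\exp(-e^{s_a}\zeta_a)\big]\le q/2+\mathbb P(a\text{ is exposed}).$$
So each item is exposed with probability at least $q/2$.

**Step 1: regions of near-ties.** Fix a list, and let $\mu(S)=\mathbb P(z_a\in S,\ a\text{ is exposed})$ for its items. By (1) and Chebyshev's inequality, there is $R=R(\kappa,q)\ge1$ such that
$$\mu([-RB,RB]\times[-R,R])\ge q/4.$$
Cover this set by at most $4RB$ rectangles $[i,i+1)\times[-R,R]$ with $i\in\mathbb Z$. Each has mass at most $2R\kappa/B$.

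Call a rectangle *heavy* if its mass is at least $q/(32RB)$. The other rectangles carry total mass at most $q/8$. Hence at least $qB/(16R\kappa)$ rectangles are heavy.

Let $Q$ be heavy, and let $h_0$ be a median of $\langle v',z\rangle$ under $\mu$ restricted to $Q$. Put $\eta=q/(384R^2\kappa)$. The slab $|\langle v',z\rangle-h_0|\le\eta\rho/2$ has width $\eta$, and $Q$ has diameter at most $3R$. Their intersection therefore has mass at most
$$3R\eta\kappa/B=\beta,\qquad\text{where }\beta:=q/(128RB).$$
Each side of the median has mass at least $2\beta$. Since $\mu$ has no atoms, we can choose sets $Q^+,Q^-\subset Q$ on opposite sides of the slab, each of mass exactly $\beta$. If $z_a\in Q^+$ and $z_b\in Q^-$, then
$$|s_a-s_b|\le1,\qquad|h_a-h_b|\ge\eta\rho.\tag{10}$$

**Step 2: a large family of pairs.** Let $k=\min\{K,\lfloor2B\rfloor\}\ge2$. Form $\lfloor K/k\rfloor$ disjoint groups of size $k$ in each list. There are at least $n/(2k)$ groups in total.

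For each group and each heavy rectangle $Q$ of its list, check whether the group has exposed items in both $Q^+$ and $Q^-$. If so, add one such pair to $\mathcal M$. The resulting pairs are disjoint.

Since $2\beta k\le1/32$, each check succeeds with probability at least
$$k(k-1)\beta^2(1-2\beta)^{k-2}\ge k^2\beta^2/4.$$
Using $k\ge\min\{K,B\}$, we obtain
$$\mathbb E|\mathcal M|\ge\frac n{2k}\cdot\frac{qB}{16R\kappa}\cdot\frac{k^2\beta^2}4\ge c\,\frac{nk}B\ge cN.$$

**Step 3: the affinity.** Given $\mathcal X$, the pairs of $\mathcal M$ are resolved independently. Both items of a pair are exposed, so the pair is resolved with probability
$$1-\exp\big(-(e^{s_a}+e^{s_b})\min(\zeta_a,\zeta_b)\big)\ge1-e^{-q/2}\ge q/4.$$
By (3) and (10), $\mathbb E[\Pi\mid\mathcal X]\le(1-c\rho^2)^{|\mathcal M|}$.

Within a group, the success indicators are nondecreasing functions of disjoint sets of multinomial counts. Different groups are independent. Fact 2 therefore gives
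$$\mathbb E\,\Pi\le\exp(-c\rho^2\,\mathbb E|\mathcal M|)\le e^{-cN\rho^2}.$$
Lemma 2 completes the proof. ∎

#### A.2.2 Proof of Lemma A.2

This is a discrete form of the classical exponential time change for counting processes. Condition on $\mathcal X$. Let $\Lambda^j=\sum_{i<j}p_i$, and let $S_j$ be the set of all items other than $I_1,\dots,I_{j-1}$. Note that $R_j\subset S_j$. Define
$$\Phi_j=\mathbb E_{E'}\,\Phi\big(\Lambda^j+E'\mathbf 1_{S_j}\big),$$
where $E'\mathbf 1_S$ is $E'$ with the coordinates outside $S$ set to zero.

At a nonvoid stage, let $\xi=\min_{a\in R_j}E_a'/p_j(a)$, and let $I$ be the minimizing item. Then $\xi$ is standard exponential, $I\sim p_j$, and the two are independent. Given $(\xi,I)$, the residuals $E_a'-\xi p_j(a)$ for $a\ne I$ are i.i.d. standard exponential. Thus
$$E'\mathbf 1_{S_j}\overset{d}{=}\xi p_j+E''\mathbf 1_{S_j\setminus\{I\}},$$
where $E''$ is an independent copy of $E'$.

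On the nonnegative orthant, $\Phi$ is convex along the direction $p_j$. Jensen's inequality in $\xi$ gives $\Phi_j\ge\mathbb E[\Phi_{j+1}\mid\mathcal F_j]$. Finally, $\Phi_1=\mathbb E_{E'}\Phi(E')$ and $\Phi_{n+1}\ge\Phi(\Lambda)$. ∎

#### A.2.3 Proof of Lemma A.3

Here $h_a=\gamma s_a$.

**Case $B\le K$, so $N=n$.** Use (6) with $\mu_j=-\gamma\log\tau_{(j)}$, which is $\mathcal F_j$-measurable. Since $I_j\sim p_j$ given $\mathcal F_j$, and $e^{s_{I_j}}\tau_{(j)}=E_{I_j}$,
$$\mathbb E\,\Psi(\gamma\theta^\star)\le\mathbb E\sum_j\varphi(\gamma\log E_{I_j})\le2n\gamma^2\,\mathbb E\big[(\log E_1)^2e^{|\log E_1|/2}\big]\le Cn\gamma^2.$$

**Case $B>K$, so $N=nK/B$.** By (1), the difference $\Delta=s_a-s_b$ has density at most $C/B$. Lemma A.2 and (8) give $\mathbb E[W_{ab}\mid\mathcal X]\le2e^{-|\Delta|}$. By (5),
$$\mathbb E\,\Psi(\gamma\theta^\star)\le2\gamma^2\sum_{a\sim b}\mathbb E\big[\Delta^2e^{-3|\Delta|/4}\big]\le C\gamma^2nK/B.\qquad∎$$

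#### A.2.4 Proof of Lemma A.4

Let $H=\mathbb R^d$ if $\|\theta^\star\|\le1$, and $H=u^\perp$ otherwise. On $H$ we have $|w|=\sqrt N\|w\|$. Let $P_H$ be the orthogonal projection onto $H$, and draw $w\sim\mathcal N(0,P_H/N)$ independently of the data. Given the data, $\langle w,x_a\rangle$ is centered Gaussian with variance $\omega_a=\|P_Hx_a\|^2/N$.

**Step 1: reduction to a product.** For $V\ge0$, define
$$\nu(V)=\sup_{y\ne0}\frac{\min\{1,V\varphi(y)\}}{y^2}.$$
This function is nondecreasing and subadditive, and $\nu(bV)\le(1+b)\nu(V)$ for $b\ge0$. With $g(r)=(1+|r|)^{-2}$, we also have
$$\nu(e^{-|r|})\le16\,g(r).\tag{11}$$
Indeed, for $|y|\ge(1+|r|)/4$, the ratio is at most $y^{-2}\le16g(r)$. For smaller $|y|$, it is at most $2e^{(1-|r|)/2}\le16g(r)$.

By definition, $e^{-V\varphi(y)}\ge(1-\nu(V)y^2)_+$. For a standard normal $Z$ and $b\ge0$,
$$\mathbb E(1-bZ^2)_+\ge(1+5b)^{-1}.$$
For $b\le1/2$, this follows from the lower bound $1-b$. For $b>1/2$, it follows from $\frac12\mathbb P(|Z|\le(2b)^{-1/2})\ge0.24/\sqrt b$.

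Combining these inequalities with (7) and Fact 1 gives
$$\mathbb E_w\,e^{-\Psi(w)}\ge\frac1Y,\qquad Y:=\prod_a\big(1+5\omega_a\nu(V_a)\big).\tag{12}$$

**Step 2: $Y\le e^{Cm}$ with probability at least $1-2e^{-m}$.**

Suppose first that $B\le K$. Then $\nu(V_a)\le16(1+\Lambda_a)$ and $\mathbb E\omega_a\le Cd/n$. By Lemma A.2 and independence,
$$\mathbb EY\le\prod_a(1+160\,\mathbb E\omega_a)\le e^{Cd}.$$
Markov's inequality proves the claim.

Now suppose that $B>K$, so that $H=u^\perp$. By (8), (11) and the properties of $\nu$,
$$\nu(V_a)\le16\sum_{b:\,b\sim a}(1+\Lambda_a+\Lambda_b)\,g(s_a-s_b).$$
Fix an ordering of the item labels. Then $Y\le Y_<Y_>$, where
$$Y_<=\prod_a\Big(1+80\,\omega_a\sum_{b:\,b\sim a,\ b<a}(1+\Lambda_a+\Lambda_b)\,g(s_a-s_b)\Big),$$
and $Y_>$ is defined in the same way with $b>a$.

By Lemma A.2, replacing $\Lambda$ by $E'$ can only increase $\mathbb EY_<$. Applying (1) along an orthonormal basis of $H$ gives
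$$\sup_{r\in\mathbb R}\mathbb E[\omega_a\,g(s_a-r)]\le\frac{Cd}{NB}=\frac{Cd}{nK}.$$
Condition on $E'$ and integrate out the covariates from the last label to the first. The current covariate appears in only one remaining factor at each step. We obtain
$$\mathbb EY_<\le\mathbb E\prod_a\Big(1+\frac{Cd}{nK}\sum_{b:\,b\sim a,\ b<a}(1+E_a'+E_b')\Big)\le\mathbb E\exp\Big(\frac{Cd}n\sum_a(1+E_a')\Big)\le e^{3Cd}.$$
The last step uses $Cd/n\le1/2$, which follows from $n\ge N$ and the hypothesis of the lemma. The same bound holds for $Y_>$. Apply Markov's inequality to each.

**Step 3: volume within $H$.** Let
$$D=\{v:|v|^2\le Am,\ \Psi(v)\le Am\}.$$
This set is convex and symmetric. Since $\Psi\ge0$ and $\mathbb E_we^{|w|^2/4}\le2^{d/2}$, inequality (12) gives, on the event of Step 2,
$$\mathbb P_w(w\in D)\ge e^{-Cm}-e^{-Am}-2^{d/2}e^{-Am/4}\ge\tfrac12e^{-Cm}$$
for a large constant $A$. The density of $w$ in $(H,|\cdot|)$ is at most one. Hence $D\cap H$ has volume at least $\frac12e^{-Cm}$ within $H$.

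**Step 4: the remaining direction.** If $H=u^\perp$, take $\gamma=e^{-m}/\sqrt N\le1/4$. Then $|\gamma\theta^\star|=e^{-m}$. By Lemma A.3 and Markov's inequality, $\gamma\theta^\star\in D$ with probability at least $1-e^{-m}$, provided $A$ is large.

On this event, $D$ contains the cone with base $D\cap H$ and apex $\gamma\theta^\star$. Its height is $e^{-m}$. For either choice of $H$, we conclude that
$$\mathrm{vol}(D)\ge\frac{e^{-(C+1)m}}{2d}.$$

For every $v\in D$, at least one of $\ell(v)$ and $\ell(-v)$ is at most $Am$. So $\ell\le Am$ on at least half of $D$. Enlarging $A$ finishes the proof. ∎

## B Proof of Theorem 2

Let $L$ be the summed logistic loss, and put $N=n/B$. Define $\ell$, $\Psi$ and $|\cdot|$ as before. We check the conclusions of Lemmas A.1 and A.4.

**Affinity.** Let $\rho=\|v\|_\star\le1$, and use the coordinates (9). The vector $z$ has density at least $1/(\kappa B)$ on the disc of radius $1/\kappa$. On a universal fraction of this disc, $|s|\le1$ and $|h|\ge\rho/(2\kappa)$. By (3),
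$$\mathbb E\,e^{-\ell(v)/2}=\big(\mathbb E\,\alpha(s,h)\big)^n\le e^{-cn\rho^2/B}.$$
Jensen's inequality gives the bound with exponent $1/4$.

**Volume.** Each observation is a choice between the covariates $x_i$ and $0$. The computation in (5) gives
$$\Psi(v)\le\sum_i2\sigma'(s_i)(\cosh h_i-1)\le\sum_ie^{-|s_i|}\varphi(h_i).$$
Thus (12) holds with $V_i=e^{-|s_i|}$, and the factors of $Y$ are now independent. By (1) and (11),
$$\mathbb EY\le\big(1+Cd/(NB)\big)^n\le e^{Cd}.$$
If $\|\theta^\star\|>1$ and $|\gamma|\le1/4$, then (1) also gives
$$\mathbb E\Psi(\gamma\theta^\star)\le n\,\mathbb E[e^{-|s|}\varphi(\gamma s)]\le CN\gamma^2.$$
Steps 3 and 4 of Lemma A.4 and the main proof of Theorem 1 now apply unchanged. With probability at least $1-\delta$, there is a unique minimizer $\widehat\theta=\theta^\star+v$, and $\rho^2=\|v\|_\star^2\le CBm/n\le1/4$.

**Risk.** Fix this $v$, and take expectations over a fresh covariate. Since $\nabla\mathcal R(\theta^\star)=0$,
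$$\mathcal R(\theta^\star+v)-\mathcal R(\theta^\star)=\int_0^1(1-\lambda)\,\mathbb E[\sigma'(s+\lambda h)h^2]\,d\lambda.$$
If $\|\theta^\star\|\le1$, this is at most $C\rho^2$ by (1), and $B=1$.

Otherwise $s=z_1$, and $z$ has density at most $(\kappa/B)(1+|z_2|)^{-5}$. Substitute $r=s+\lambda h=(1+\lambda v_1')z_1+\lambda v_2'z_2$ for $z_1$. As $\|v'\|\le1/2$, we have $dz_1\le2\,dr$ and $|z_1|\le2|r|+|z_2|$. Therefore
$$\mathbb E[\sigma'(s+\lambda h)h^2]\le\frac{C\rho^2}B\iint\frac{e^{-|r|}(r^2+z_2^2)}{(1+|z_2|)^5}\,dr\,dz_2\le\frac{C\rho^2}B.$$
In both cases the excess risk is at most $C\rho^2/B\le Cm/n$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Let $X$ be the $n\times d$ design matrix, and let $s=X\theta^\star$. Define the cone
$$\mathcal C=\{y\in\mathbb R^n:y_a\ge y_b\text{ whenever }a\sim b\text{ and }\tau_a<\tau_b\}.$$
If $X\theta$ lies in the interior of $\mathcal C$, then $\theta\ne0$ and every term of $L$ is nonincreasing in the direction $\theta$. In that case $L$ has no unique minimizer.

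Otherwise, the separation theorem gives a unit vector $y$ in the polar cone $\mathcal C^\circ$ with $X^\top y=0$. Let $Z$ be the $n\times(d-1)$ matrix of covariate coordinates in $u^\perp$. A unique minimizer thus forces $\ker Z^\top$ to meet
$$S=\{y\in\mathcal C^\circ:\|y\|=1,\ \langle y,s\rangle=0\}.$$
The matrix $Z$ is standard Gaussian and independent of $(s,\tau)$, hence of $S$.

Let $\mathsf w(S)=\mathbb E_\xi\sup_{y\in S}\langle\xi,y\rangle$, where $\xi\sim\mathcal N(0,I_n)$, and set $\mathsf w(\emptyset)=0$. When $\mathsf w(S)\le\sqrt d/4$, Fact 3 bounds the conditional probability of an intersection by $e^{-d/32}$. By Markov's inequality, it remains to prove $\mathbb E\,\mathsf w(S)^2\le CN$.

If $B\le K$, this follows from $\mathsf w(S)^2\le n$.

If $B>K$, put $z=s+\xi$. Let $\bar z_a$ be the largest $z_b$ over the items $b$ in the list of $a$ with $\tau_b\ge\tau_a$. Then $\bar z\in\mathcal C$. For $y\in S$,
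$$\langle\xi,y\rangle=\langle z,y\rangle\le\langle z-\bar z,y\rangle\le\|z-\bar z\|.$$
It follows that
$$\mathbb E\,\mathsf w(S)^2\le\sum_{a\sim b}\mathbb E\big[(z_b-z_a)_+^2\mathbf 1\{\tau_a<\tau_b\}\big].$$
A summand vanishes unless $\log(E_a/E_b)<s_a-s_b<\xi_b-\xi_a$. This interval has length $\Gamma=(\xi_b-\xi_a-\log(E_a/E_b))_+$, and on it $z_b-z_a\le\Gamma$.

The variable $s_a-s_b$ is independent of $(\xi,E)$ and has density at most $1/B$. Each expectation is therefore at most $\mathbb E\Gamma^3/B\le C/B$. Summing gives $CnK/B=CN$. ∎

### C.2 Proof of Theorem 4

Let $P_\theta$ be the joint law of the covariates and the rankings. We first show that
$$\mathrm{KL}(P_{\theta^\star}\|P_{\theta^\star+v})\le CN\|v\|^2\qquad\text{if }\|\theta^\star\|=B\text{ and }\|v\|\le1/8.\tag{13}$$
Without censoring, this divergence equals $\mathbb E\ell(v)$. It is at most $\mathbb E\Psi(v)$, because $\mathbb E\ell(-v)\ge0$.

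Write $v=v_\perp+\gamma\theta^\star$, with $v_\perp\perp u$ and $|\gamma|\le\|v\|$. By convexity,
$$\Psi(v)\le\tfrac12\Psi(2v_\perp)+\tfrac12\Psi(2\gamma\theta^\star).$$
Lemma A.3 bounds the mean of the second term. The variables $\langle v_\perp,x_a\rangle$ are independent of the weights $V_a$, so (7) gives
$$\mathbb E\Psi(2v_\perp)\le(e^{8\|v\|^2}-1)\sum_a\mathbb EV_a.$$
Now $\sum_aV_a\le\sum_a\Lambda_a=n$. Also, (8) and Lemma A.2 give $\sum_a\mathbb EV_a\le CnK/B$. This proves (13).

The rest is a standard Fano argument. Choose $M\ge2^{d-1}$ points $v_i$ in the unit ball of $e_1^\perp$, at mutual distance at least $1/2$. For $r\le1/24$, put
$$\theta_i=\sqrt{B^2-r^2\|v_i\|^2}\,e_1+rv_i.$$
These vectors have norm $B$, and $r/2\le\|\theta_i-\theta_j\|\le3r$ for $i\ne j$. The events $A_i=\{\|\widehat u-\theta_i/B\|<r/(4B)\}$ are disjoint.

Suppose that $P_{\theta_i}(A_i)>1-\delta$ for all $i$. Then some $i\ne1$ has $P_{\theta_1}(A_i)\le\delta/(M-1)\le2^{2-d}\delta$. By data processing and $\delta\le1/4$,
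$$\mathrm{KL}(P_{\theta_i}\|P_{\theta_1})\ge\tfrac34\big((d-2)\log2+\log(1/\delta)\big)-\log2\ge m/10.$$
For $r=c\min\{1,\sqrt{m/N}\}$ with $c$ small, this contradicts (13). ∎

## D Technical Facts

**Fact 1 (Šidák [21]).** For a centered Gaussian vector $(h_a)$ and thresholds $t_a\ge0$,
$$\mathbb P(|h_a|\le t_a\text{ for all }a)\ge\prod_a\mathbb P(|h_a|\le t_a).$$
Integrating over level sets gives $\mathbb E\prod_af_a(|h_a|)\ge\prod_a\mathbb Ef_a(|h_a|)$ for nonincreasing functions $f_a\ge0$.

**Fact 2 (Negative association [22]).** If $f_1,\dots,f_k$ are nonnegative, nonincreasing functions of disjoint sets of coordinates of a multinomial vector, then $\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i$.

**Fact 3 (Gordon [23]; see [24, Section 3]).** Let $S$ be a closed subset of the unit sphere of $\mathbb R^n$, and let $Z$ be an $n\times k$ standard Gaussian matrix. If $\mathsf w(S)\le k/\sqrt{k+1}$, then
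$$\mathbb P(\ker Z^\top\cap S\ne\emptyset)\le\exp\Big(-\tfrac12\big(k/\sqrt{k+1}-\mathsf w(S)\big)^2\Big).$$

**Fact 4 (Log-concave marginals [25, 26]).** Two-dimensional orthogonal projections of a centered isotropic log-concave vector are centered, isotropic and log-concave. For universal constants $c,C>0$, their densities are at most $Ce^{-c\|z\|}$ everywhere, and at least $c$ on the disc $\|z\|\le c$.
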